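# Asymptotically Minimax Two-Stage Estimation of Time-Varying Coefficients in Scalar Dynamic Models With Unknown Clearance

Claude

*Autonomous unpublished manuscript*

Viral load and similar quantities are often modeled by a scalar equation $X'=\sum_l a_l(t)Z_l(t)-g(X)$, observed with noise at random times. We study pointwise inference on the coefficients when they lie in a known Hölder ball of order $\beta\ge1$, the covariates are bounded and include an intercept, and $g$ belongs to a known convex class of functions with bounded Lipschitz derivatives. No rank or identifiability condition is imposed. Under standard conditions on the design and errors, we construct a two-stage estimator that is uniformly asymptotically normal up to a bias with a computable bound. Its equal-tailed error bound attains the Gaussian minimax value, including the asymptotic constant. This holds for almost every radius of the ball, and for every radius if $g$ is known or is linear with unknown slope. For independent fractional Brownian covariates we find the minimax rate for a covariate effect, and show that it is unchanged when $g$ is unknown but at least as smooth as the coefficients. These results replace the limit theorems of Chen and Wu (2008a), which we show do not hold as stated.

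KEY WORDS: Asymptotic normality; Minimax efficiency; Modulus of continuity; Time-varying coefficient dynamic model; Two-stage estimation.

## 1. INTRODUCTION

Many biological quantities evolve through a balance of production and clearance. In the HIV-1 model of Ho et al. (1995), virus is cleared at a rate proportional to the viral load $X(t)$. Chen and Wu (2008a) let production depend on the CD4+ T-cell count, which gives

$$X'(t)=a_1(t)+a_2(t)\,CD4(t)-cX(t).\tag{1}$$

Their general model, which we take on the time interval $[0,1]$, is

$$X'(t)=\sum_{l=1}^d a_l(t)Z_l(t)-g[X(t)],\qquad X(0)=x,\tag{2}$$

$$Y_i=X(t_i)+\sigma(t_i)e_i,\qquad i=1,\dots,n.\tag{3}$$

Here $Z_1\equiv1$, the times $t_i$ have density $f$, and the data are $(t_i,\mathbf Z(t_i),Y_i)$ from one subject. We call $g$ the clearance function. The aim is to estimate $\mathbf a(t_0)=(a_1(t_0),\dots,a_d(t_0))^T$.

Theorems 1–3 of Chen and Wu (2008a) assume that $g$ is known. They assert that two-stage local polynomial estimators are asymptotically normal, with rate $n^{-2/5}$ for twice differentiable coefficients. There are two difficulties with these theorems. They require $\mathbf Z(t_0)\mathbf Z(t_0)^T$ to be invertible, which is impossible for $d\ge2$. For $d=1$, the stated variance has the wrong order (see Section 4).

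We give a limit theorem that holds for every $d$ and all bounded covariate paths, and that allows $g$ to be unknown within a convex class of smooth functions. For coefficients in a Hölder ball, the best equal-tailed error bound under normal errors is asymptotically one half of the modulus of continuity of the nonlinear model. Our estimator attains this value. The statement holds for almost every radius of the ball, and for every radius when $g$ is known or when $g(y)=cy$ with $c$ unknown. We then evaluate the bound in two cases, obtaining its constant for $d=1$ and known $g$, and its rate for fractional Brownian covariates.

Smoothing before fitting a differential equation goes back at least to Varah (1982). Dattner and Klaassen (2015) used the integrated equation to estimate constant parameters at the root-$n$ rate, and we also work with this form. For time-varying parameters, Chen and Wu (2008b) analyzed a linear equation, and Lian (2009) treated noisy covariates in replicated experiments. Xue, Miao, and Wu (2010) studied convergence rates of sieve estimators in identifiable equations of known form. Nonparametric vector fields were considered by Dai and Li (2021) and by Schötz and Siebel (2024). Koers, Szabó, and van der Vaart (2024) reduced nonlinear inverse problems to linear ones, at the level of rates, when the parameter can be recovered from the solution. Phillips, Li, and Gao (2017) found a similar rank degeneracy of kernel methods in regression on integrated processes. To our knowledge, an exact minimax bound for (2)–(3) has not been given, even for known $g$.

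The closest efficiency theory concerns linear functionals in linear models with convex parameter sets. Donoho (1994) showed that the modulus of continuity governs such problems, and Armstrong and Kolesár (2018) obtained exactly optimal one-sided intervals. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) treated other convex experiments up to constant factors. Our second stage uses Donoho's construction. His theory does not apply directly, because the trajectories of (2) need not form a convex set. Linearization at a pilot parameter is also unavailable, because $g$ need not be identified. The new step is a comparison, in both directions and with error $o(n^{-1/2})$, between the dynamic model and a data-dependent convex linear model.

Section 2 defines the estimator and Section 3 states the results. Section 4 examines the local polynomial method. Sections 5 and 6 discuss implementation and model (1), and Section 7 concludes. Conditions and proofs are collected in the Appendix.

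## 2. THE TWO-STAGE ESTIMATOR

Fix $\beta\ge1$. With $j=\lceil\beta\rceil-1$, put

$$[u]_\beta=\sup_{s\ne t}\frac{|u^{(j)}(t)-u^{(j)}(s)|}{|t-s|^{\beta-j}},\qquad \|u\|_\beta=\max\{\|u\|_\infty,[u]_\beta\}.$$

On $[0,1]$ this norm controls the intermediate derivatives and the Lipschitz constant of $u$. Norms with the explicit subscripts $1$, $2$, and $\infty$ are Lebesgue norms.

Let $\mathcal G$ be a known convex class of clearance functions. A class with one element corresponds to known $g$. The parameter is $\xi=(x,\mathbf a,g)$, and the parameter space is

$$\Theta_L=\{\xi:\ |x|\le L,\ \max_l\|a_l\|_\beta\le L,\ g\in\mathcal G\}.$$

Write $Ju(t)=\int_0^tu(s)\,ds$. The trajectory $X_\xi$ is the solution of $X=x+J\{\mathbf a^T\mathbf Z-g(X)\}$. The target is $\theta(\xi)=v^T\mathbf a(t_0)$, where $v\ne0$ and $0<t_0<1$ are fixed. We also fix $\alpha\in(0,1/2)$ and set

$$z=\Phi^{-1}(1-\alpha),\qquad m=\lceil n/\log n\rceil,\qquad r_n=n^{-1/2}\log n,\qquad \kappa_n=n^{-(\beta+1)/(2\beta+3)}.$$

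*First stage.* A regressogram with $K$ cells is the step function whose value on each of $K$ equal subintervals is the mean of the responses observed there, or $0$ if there are none. We compute the following.

- $\widehat X$ is the regressogram of $Y_1,\dots,Y_m$ with $\lceil\sqrt m\rceil$ cells.
- $\widehat\sigma^2$ is the regressogram of $\{Y_i-\widehat X(t_i)\}^2$, $i\le m$, with $\lceil\log n\rceil$ cells and with zero values replaced by $1$. If $\sigma$ is known, we take $\widehat\sigma=\sigma$.
- $\widehat Z_1\equiv1$, and for $l\ge2$, $\widehat Z_l$ is the regressogram of $Z_l(t_1),\dots,Z_l(t_n)$ with $\lceil n^{2/3}\rceil$ cells.

*Second stage.* For a candidate parameter $\zeta=(x,\mathbf a,g)$, define the working trajectory

$$U_\zeta=x+J\{\mathbf a^T\widehat{\mathbf Z}-g(\widehat X)\}.\tag{4}$$

It is linear in $\zeta$, including the component $g$. We retain the candidates whose working trajectories are close to $\widehat X$, both in $L_2$ and in the weak norm

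$$|u|_*=\|Ju\|_2+\left\{\int_0^1\!\!\int_0^1\frac{\{Ju(t)-Ju(s)\}^2}{|t-s|^{3/2}}\,ds\,dt\right\}^{1/2}.$$

They form the convex set

$$\mathcal C_n=\{\zeta\in\Theta_{L+\kappa_n}:\ |U_\zeta-\widehat X|_*\le r_n,\ \|U_\zeta-\widehat X\|_2^2\le r_n\}.\tag{5}$$

Let $\langle u,w\rangle_n=\sum_{i>m}u(t_i)w(t_i)/\widehat\sigma^2(t_i)$, with associated seminorm $\|\cdot\|_n$, and write $Y(t_i)=Y_i$. Solve the convex program

$$\widehat\omega=\max\left\{\theta(\zeta_1)-\theta(\zeta_0):\ \zeta_0,\zeta_1\in\mathcal C_n,\ \tfrac12\|U_{\zeta_1}-U_{\zeta_0}\|_n^2\le2z^2\right\}.\tag{6}$$

If $\mathcal C_n$ is nonempty, a solution $(\zeta_0^*,\zeta_1^*)$ exists by the Arzelà–Ascoli theorem. The last constraint has a Lagrange multiplier $\lambda\ge0$, because a pair with $\zeta_0=\zeta_1$ satisfies it strictly. Take a measurable selection of these quantities. Put $D=U_{\zeta_1^*}-U_{\zeta_0^*}$ and $\bar\zeta=(\zeta_0^*+\zeta_1^*)/2$. The estimator, its standard error, and its bias bound are

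$$\widehat\theta=\theta(\bar\zeta)+\lambda\langle D,Y-U_{\bar\zeta}\rangle_n,\qquad \widehat s=2z\lambda,\qquad \widehat b=\widehat\omega/2-z\widehat s.\tag{7}$$

If $\mathcal C_n$ is empty, we set $\widehat\theta=\widehat\omega=\widehat s=\widehat b=0$.

## 3. ASYMPTOTIC RESULTS

Conditions 1–4 of the Appendix require a positive Lipschitz design density, bounded covariates, and a convex class $\mathcal G$ with uniformly bounded Lipschitz derivatives. They also require a positive continuous $\sigma$ and iid errors, with a fourth moment if $\sigma$ is unknown.

We say that an estimator $\widetilde\theta$ has *accuracy* $r$ on $\Theta_L$ if

$$P_\xi\{\widetilde\theta-\theta(\xi)>r\}\le\alpha\quad\text{and}\quad P_\xi\{\widetilde\theta-\theta(\xi)<-r\}\le\alpha\qquad\text{for all }\xi\in\Theta_L.$$

Let $R_n(L)$ be the infimum of the accuracies of all estimators when the errors are normal. The competing estimators may use $f$, $\sigma$, and the whole path $\mathbf Z$. With $\|u\|^2=\int_0^1u^2f/\sigma^2$, the modulus of continuity of the dynamic model is

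$$\Omega_L(\epsilon)=\sup\{\theta(\xi_1)-\theta(\xi_0):\ \xi_0,\xi_1\in\Theta_L,\ \|X_{\xi_1}-X_{\xi_0}\|<\epsilon\}.$$

Finally, let $\epsilon_n=2z/\sqrt n$ and $\mathcal D=(t_1,\dots,t_n,Y_1,\dots,Y_m)$.

**Theorem 1.** Suppose that Conditions 1–4 hold, and let $L>0$.

(a) There is a decomposition
$$\widehat\theta-\theta(\xi)=b_n+\widehat s\,T_n,$$
with $b_n$ a function of $\mathcal D$ and $\xi$, and there are numbers $\delta_n\to0$, such that
$$|b_n|\le\widehat b+\delta_n\widehat s+|v_1|\kappa_n,\qquad \sup_y|P_\xi(T_n\le y\mid\mathcal D)-\Phi(y)|\le\delta_n$$
with probability tending to one, uniformly over $\xi\in\Theta_L$. The interval $\widehat\theta\pm(\widehat\omega/2+|v_1|\kappa_n)$ misses $\theta(\xi)$ on each side with probability at most $\alpha+o(1)$, uniformly over $\Theta_L$.

(b) For some $c>0$ and all $n$,
$$R_n(L)\ge\tfrac12\Omega_L(\epsilon_n)\ge c\,n^{-\beta/(2\beta+3)}.$$
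For every $\delta>0$ and all large $n$, the estimator $\widehat\theta$ has accuracy $\frac12(1+\delta)\Omega_{L+2\kappa_n}(\epsilon_n)$ on $\Theta_L$.

(c) There is a Lebesgue null set $\mathcal N\subset(0,\infty)$, depending on the model and the target, such that for $L\notin\mathcal N$,
$$R_n(L)=\tfrac12\,\Omega_L(2z/\sqrt n)\,\{1+o(1)\},\tag{8}$$
and $\widehat\theta$ has accuracy $R_n(L)\{1+o(1)\}$ on $\Theta_L$. The set $\mathcal N$ can be taken empty if $g$ is known, or if every member of $\mathcal G$ has the form $g(y)=cy$.

The statements about $\widehat\theta$ do not require normal errors. By (b), the term $\kappa_n$ in (a) is $o\{R_n(L)\}$. Part (b) also shows that for $\beta=2$, no bounded covariates permit a uniform rate faster than $n^{-2/7}$.

When $g$ is known, the bound simplifies. Define

$$\omega_L(\epsilon)=\sup\{v^T\mathbf a(t_0):\ |x|\le L,\ \max_l\|a_l\|_\beta\le L,\ \|x+J(\mathbf a^T\mathbf Z)\|<\epsilon\}.$$

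**Theorem 2.** Suppose that Conditions 1–4 hold and that $g$ is known. For every $L>0$,
$$R_n(L)=\omega_L(z/\sqrt n)\{1+o(1)\},$$
and the leading term does not depend on $g$. In particular, for $d=1$ and $\theta=a_1(t_0)$,

$$R_n(L)=K_\beta\,L^{3/(2\beta+3)}\left\{\frac{z^2\sigma^2(t_0)}{nf(t_0)}\right\}^{\beta/(2\beta+3)}\{1+o(1)\},\tag{9}$$

where $K_\beta=\sup\{F'(0):F:\mathbb R\to\mathbb R,\ [F']_\beta\le1,\ \int_{\mathbb R}F^2\le1\}$ is finite and positive.

The exponent in (9) is that of Stone (1980) for a first derivative. The constant comes from the renormalization argument of Donoho and Low (1992).

For $d\ge2$, a covariate effect can be separated from the intercept only through irregularity of the covariate. The next theorem quantifies this and allows $g$ to be nonparametric. For $\gamma\ge2$, let $\mathcal G_\gamma$ contain all $g$ for which $|g(0)|$, $[g]_\gamma$, and the derivatives of orders $1,\dots,\lceil\gamma\rceil-1$ are bounded by a fixed $G>0$.

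**Theorem 3.** Suppose that Conditions 1 and 2 hold. Let $Z_1\equiv1$ and $Z_l=Z_l(0)+B_l$ for $2\le l\le d$, where the $Z_l(0)$ are constants and the $B_l$ are independent fractional Brownian motions with Hurst indices $H_l\in(0,1)$. The paths are drawn independently of the times and errors, and are then held fixed. Let $\theta=a_k(t_0)$ for some $k\ge2$, and write $H=H_k$. Define $\nu$ as follows.

- If $g$ is known and satisfies Condition 4, or if $\mathcal G=\{y\mapsto cy:c_0\le c\le c_1\}$, let $\nu=\beta$.
- If $\mathcal G=\mathcal G_\gamma$, let $\nu=\min(\beta,\gamma)$.

Put
$$\Lambda=\frac{2(\nu+1)}{\nu-H}+\frac1\beta.$$
For every $L>0$ and $\delta>0$ there is $C<\infty$ such that, for each sufficiently large $n$,
$$C^{-1}n^{-1/\Lambda}\le R_n(L)\le Cn^{-1/\Lambda}$$
on a set of covariate paths of probability at least $1-\delta$.

Thus, for these covariates, knowing $g\in\mathcal G_\gamma$ improves the rate if and only if $\gamma<\beta$.

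*Remark 1.* Theorem 1 includes unidentified models, in which $R_n(L)$ does not tend to zero. The estimator still responds to the actual trajectory. If all parameters in $\Theta_L$ with the true trajectory share the same value of $\theta$, then $\widehat\omega\to0$ and $\widehat\theta\to\theta$ in probability.

*Remark 2.* The standard error can vanish in an unidentified model. However, let $\xi\in\Theta_{L'}$ with $L'<L$. In the setting of (9), and in that of Theorem 3 with $\nu=\beta$, $\widehat s$ has the exact order of $R_n(L)$ in probability. The normal term in Theorem 1(a) is then of leading order.

## 4. THE LOCAL POLYNOMIAL METHOD

The estimators of Chen and Wu (2008a) smooth the data with a bandwidth $h_1$, and then fit the estimated values of $X'+g(X)$ by a local polynomial with a bandwidth $h_2$. Their theorems assert a normal limit at the scale $(nh_2)^{-1/2}$. The following example satisfies their conditions.

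**Proposition 1.** Let $d=1$, $g(y)=y$, $a_1\equiv0$, $X\equiv0$, and $\sigma\equiv1$, with uniform times and normal errors. Use the Epanechnikov kernel, a local linear second stage, and $h_1=h_2=n^{-1/5}$. For each of their three estimators $\widehat a$, the sequence $\sqrt{nh_2}\,\widehat a(t_0)$ is not bounded in probability.

*Proof.* Each estimator has the form $\sum_iw_iY_i$. The weights depend only on the times and vanish unless $|t_i-t_0|\le2h_2$. Both stages reproduce linear functions, so the responses $Y_i=t_i-t_0$ yield the value $1$. That is, $\sum_iw_i(t_i-t_0)=1$. By the Cauchy–Schwarz inequality,
$$\sum_iw_i^2\ge\Big\{\sum_{|t_i-t_0|\le2h_2}(t_i-t_0)^2\Big\}^{-1}\ge\frac{c}{nh_2^3}$$
with probability tending to one. Given the times, $\sqrt{nh_2}\,\widehat a(t_0)$ is then centered normal with variance at least $ch_2^{-2}\to\infty$. ∎

In this example their bias terms vanish, and their remainder $\sqrt{nh_2}\,o_P(h_1^2+h_2^2)$ is $o_P(1)$. Proposition 1 therefore contradicts their Theorems 1–3. The missing variance comes from the estimated derivative, which is the term $\mathbf D_{n2}$ in their (A.7).

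## 5. TUNING AND IMPLEMENTATION

The user specifies $\beta$, $L$, $\mathcal G$, and $\alpha$. The first-stage cell sizes depend only on $n$. There is no second bandwidth to select, because (6) determines the weights from the observed covariates. In particular, the Hurst indices in Theorem 3 need not be known.

The method does not solve the differential equation. Since $\widehat X$ is a step function, $g$ enters (4) through at most $\lceil\sqrt m\rceil$ values. The theorems concern the exact solution of the convex program (6), and we do not analyze its numerical discretization.

## 6. AN EXAMPLE

Consider model (1) with $\beta=2$ and target $a_2(t_0)$. Chen and Wu (2008a) estimated the clearance rate $c$ from a separate short-term model and then treated it as known. Here it is enough to specify an interval $[c_0,c_1]$. Under Conditions 1–3, Theorem 1(c) then applies for every $L$, and the confidence interval accounts for the uncertainty in $c$.

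The attainable precision depends on the CD4 path. If that path has a Lipschitz derivative, adding a small constant $\tau$ to $a_2$ and subtracting $\tau\,CD4$ from $a_1$ leaves the trajectory unchanged. No uniformly consistent estimator exists in this case. If the path is Brownian, Theorem 3 gives the rate $n^{-2/9}$. This rate is the same whether $c$ is known, $c$ is unknown, or $cX$ is replaced by $g(X)$ with $g\in\mathcal G_2$ unknown.

## 7. SUMMARY AND DISCUSSION

Substituting $\widehat X$ into $g$ creates an error that is not negligible at the scale $n^{-1/2}$. After integration, however, this error is close to a small smooth function, which the time-varying intercept can absorb. The constraints in (5) make the same argument work in reverse, so that a least favorable pair for the working model yields a pair of actual solutions of (2). This is why the two-point lower bound is attained even when $g$ cannot be estimated.

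The results have several limitations.

1. For a general class $\mathcal G$, we prove (8) only for almost every $L$. At the remaining radii we have the bounds in Theorem 1(b).
2. The exact constant concerns equal-tailed accuracy, with normal errors as the benchmark. We do not obtain a constant for mean squared error.
3. The procedure does not adapt to $\beta$ or $L$.
4. The state is scalar, and the sampled covariates are free of measurement error.

## APPENDIX: PROOFS OF THEOREMS

We use the following conditions.

1. The $t_i$ are iid with a Lipschitz, strictly positive density $f$ on $[0,1]$.
2. The $e_i$ are iid and independent of the times, with mean $0$ and variance $1$. The function $\sigma$ is continuous and strictly positive on $[0,1]$. Either $\sigma$ is known or $Ee_1^4<\infty$.
3. $Z_1\equiv1$, and $Z_2,\dots,Z_d$ are bounded Borel functions.
4. $\mathcal G$ is a nonempty convex set of differentiable functions on $\mathbb R$, closed under pointwise limits. For some $G<\infty$ and all $g\in\mathcal G$, the quantities $|g(0)|$ and $\|g'\|_\infty$ and the Lipschitz constant of $g'$ are at most $G$.

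Constants $c$ and $C$ do not depend on $n$ or on the parameter, and they depend on $\mathbf Z$ only through a bound on $\max_l\|Z_l\|_\infty$. Gronwall's inequality gives

$$|u|\le|w|+G\,J|u|\quad\Longrightarrow\quad\|u\|_2\le C\|w\|_2.\tag{A.1}$$

It also shows that the trajectories of $\Theta_{L+1}$ are uniformly bounded and uniformly Lipschitz.

For a smooth function $p$, let $\xi\oplus p$ be the parameter obtained by adding $p(0)$ to $x$ and $p'$ to $a_1$. Then $U_{\xi\oplus p}=U_\xi+p$. If $\xi\in\Theta_L$ and $|p(0)|+\|p'\|_\beta\le\kappa$, then

$$\xi\oplus p\in\Theta_{L+\kappa},\qquad|\theta(\xi\oplus p)-\theta(\xi)|\le|v_1|\kappa.\tag{A.2}$$

Throughout, $\psi\ge0$ is a fixed, even, infinitely differentiable function supported in $(-1,1)$, with $\psi(0)=1$.

**Lemma 1.** Let $g\in\mathcal G$ and $W\in L_2$, and let $F$ be absolutely continuous with $\|F'\|_2\le M$. Suppose that $|F-W|_*\le r$ and $\|F-W\|_2^2\le r$. For each $0<\ell\le1/2$ there is a smooth $p$ such that
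$$\|J\{g(F)-g(W)\}-p\|_2\le C\ell^{1/4}r,\qquad|p(0)|+\|p'\|_\beta\le C\ell^{-\beta-3}r,$$
where $C$ depends only on $M$, $G$, and $\beta$.

*Proof.* Write $Ju=\int_0^1u(y)1_{[y,1]}\,dy$. Each indicator has $L_2$ norm at most $1$. Its double integral in the definition of $|\cdot|_*$ is at most $2\int_0^1w^{-1/2}dw=4$. Minkowski's inequality gives

$$|u|_*\le3\|u\|_1.\tag{A.3}$$

Next let $q$ be absolutely continuous and put $V=Ju$. Then $qu=(qV)'-q'V$, and
$$|q(t)V(t)-q(s)V(s)|\le\|q\|_\infty|V(t)-V(s)|+\|q'\|_2|t-s|^{1/2}|V(s)|.$$
Use this inequality for $(qV)'$, and use (A.3) for $q'V$. We obtain

$$|qu|_*\le C(\|q\|_\infty+\|q'\|_2)\,|u|_*.\tag{A.4}$$

Now $g(F)-g(W)$ differs from $g'(F)(F-W)$ by at most $G(F-W)^2/2$. The function $q=g'(F)$ has $\|q\|_\infty\le G$ and $\|q'\|_2\le GM$. Hence (A.3) and (A.4) give $|g(F)-g(W)|_*\le Cr$.

Take $V=J\{g(F)-g(W)\}$ and define
$$p(t)=\int_0^1\psi\Big(\frac{t-s}\ell\Big)V(s)\,ds\Big/\int_0^1\psi\Big(\frac{t-s}\ell\Big)\,ds.$$
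The denominator is at least $c\ell$. By Jensen's inequality,
$$\|V-p\|_2^2\le\frac C\ell\iint_{|t-s|\le\ell}\{V(t)-V(s)\}^2\,ds\,dt\le C\ell^{1/2}r^2.$$
Differentiation gives $\|p^{(j)}\|_\infty\le C_j\ell^{-j-1}\|V\|_1$. Applying this for $j\le\lceil\beta\rceil+1$ proves the second bound. ∎

**Lemma 2.** There are numbers $\eta_n\to0$ and events $E_n$, determined by $\mathcal D$ and $\xi$, with $\inf_{\xi\in\Theta_L}P_\xi(E_n)\to1$, on which the following statements hold for $X=X_\xi$.

(i) $|\widehat X-X|_*\le r_n/4$ and $\|\widehat X-X\|_2^2\le r_n/4$.

(ii) $\|\widehat\sigma/\sigma-1\|_\infty\le\eta_n$.

(iii) $\|J\{\mathbf a^T(\widehat{\mathbf Z}-\mathbf Z)\}\|_2\le\eta_nn^{-1/2}$ whenever $\max_l\|a_l\|_\beta\le L+1$.

(iv) For every absolutely continuous $u$,
$$\big|n^{-1/2}\|u\|_n-\|u\|\big|\le\eta_n\|u\|+Cn^{-2/3}\|u'\|_2.$$

*Proof.* By Bernstein's inequality and a union bound, all cell counts used below equal their expectations times $1+o(1)$, uniformly over the cells, with probability tending to one. We work with such counts.

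(i) Condition on the times. The bias of $\widehat X$ is $O(m^{-1/2})$ uniformly in $t$, since $X$ is Lipschitz. The cell means are independent and have variances $O(m^{-1/2})$. The cells have length at most $m^{-1/2}$. Therefore
$$E\|\widehat X-X\|_2^2\le Cm^{-1/2},\qquad E\Big\{\int_s^t(\widehat X-X)\Big\}^2\le C|t-s|/m.$$
The second bound gives $E|\widehat X-X|_*^2\le C/m$. Since $m^{-1/2}=o(r_n)$, Markov's inequality proves (i).

(ii) Suppose that $\sigma$ is unknown. On each cell, the triangle inequality shows that $\widehat\sigma$ differs from the root mean square of the $\sigma(t_i)e_i$ by at most
$$C\Big\{\frac{\log n}m\sum_{i\le m}(\widehat X-X)^2(t_i)\Big\}^{1/2}.$$
The expression in braces has conditional mean $O(m^{-1/2}\log n)$. By Chebyshev's inequality, the probability that some cell mean of the $e_i^2$ differs from $1$ by a fixed amount is $O(m^{-1}\log^2n)$. Uniform continuity of $\sigma$ now gives (ii).

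(iii) Condition on which of the $\lceil n^{2/3}\rceil$ cells contains each time. Let $\bar Z_l$ be the step function of Lebesgue averages of $Z_l$ over these cells. The values of $\widehat Z_l$ on different cells are independent. On a cell $I$, their mean differs from $\bar Z_l$ by $O(|I|)$, because $f$ is Lipschitz and positive. Their variance is at most $Cn^{-1}|I|^{-2}\int_I(Z_l-\bar Z_l)^2$. An incomplete cell contributes $O(|I|)$ to $J(\widehat Z_l-Z_l)$. Thus
$$E\|J(\widehat Z_l-Z_l)\|_2^2\le C\{n^{-4/3}+n^{-1}\|Z_l-\bar Z_l\|_2^2\}=o(n^{-1}),$$
since cell averages of an $L_2$ function converge in $L_2$. The identity $J(a_lu)=a_lJu-J(a_l'Ju)$ gives (iii).

(iv) Let $\bar u$ be the cell average of $u$ on the same partition. The cell counts for $i>m$, part (ii), and continuity of $\sigma$ give $n^{-1/2}\|\bar u\|_n=\{1+o(1)\}\|\bar u\|$, uniformly in $u$. On a cell $I$ we have $|u-\bar u|^2\le|I|\int_I(u')^2$. Hence both $\|u-\bar u\|$ and $n^{-1/2}\|u-\bar u\|_n$ are at most $Cn^{-2/3}\|u'\|_2$.

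All these estimates are uniform in $\xi$, so a sufficiently slowly decreasing $\eta_n$ serves for all of them. ∎

On $E_n$ we have $\|\widehat X\|_2\le C$, and consequently

$$\sup_{\zeta\in\Theta_{L+1}}\|U_\zeta'\|_2\le C.\tag{A.5}$$

From now on, $o(\cdot)$ terms on $E_n$ denote deterministic bounds that are uniform in the parameters. The next lemma compares the working model with the dynamic model.

**Lemma 3.** On $E_n$, for all large $n$, the following statements hold.

(a) There is $\xi^\flat\in\mathcal C_n$, satisfying both constraints in (5) with $r_n/2$ in place of $r_n$, such that
$$\|U_{\xi^\flat}-X_\xi\|_2=o(n^{-1/2}),\qquad|\theta(\xi^\flat)-\theta(\xi)|\le|v_1|\kappa_n.$$

(b) For every $\zeta\in\mathcal C_n$ there is $\zeta^\sharp\in\Theta_{L+2\kappa_n}$ such that
$$\|X_{\zeta^\sharp}-U_\zeta\|_2=o(n^{-1/2}),\qquad|\theta(\zeta^\sharp)-\theta(\zeta)|\le|v_1|\kappa_n.$$

*Proof.* We apply Lemma 1 with $W=\widehat X$, $r=r_n$, and $\ell=(\log n)^{-8}$. Then $\ell^{1/4}r_n=o(n^{-1/2})$ and $\ell^{-\beta-3}r_n=o(\kappa_n)$.

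For (a), take $F=X=X_\xi$, which is allowed by Lemma 2(i). Put $\xi^\flat=\xi\oplus(-p)$. Then
$$U_{\xi^\flat}-X=J\{g(X)-g(\widehat X)\}-p+J\{\mathbf a^T(\widehat{\mathbf Z}-\mathbf Z)\}.$$
This is $o(n^{-1/2})$ in $L_2$ by Lemmas 1 and 2(iii). The constraints follow from Lemma 2(i) and (A.3), and the other claims follow from (A.2).

For (b), write $\zeta=(x,\mathbf a,g)$ and take $F=U_\zeta$, which is allowed by (5) and (A.5). Put $\zeta^\sharp=\zeta\oplus p$. Subtracting (4) from the equation for $X_{\zeta^\sharp}$ gives
$$X_{\zeta^\sharp}-U_\zeta=\big[p-J\{g(U_\zeta)-g(\widehat X)\}\big]-J\{\mathbf a^T(\widehat{\mathbf Z}-\mathbf Z)\}-J\{g(X_{\zeta^\sharp})-g(U_\zeta)\}.$$
The first two terms are $o(n^{-1/2})$ in $L_2$. Now apply (A.1) and (A.2). ∎

**Lemma 4.** For each $L>0$ there is $c>0$ such that $\Omega_L(\epsilon)\ge c\,\epsilon^{2\beta/(2\beta+3)}$ for $0<\epsilon\le1$.

*Proof.* Fix $g\in\mathcal G$. Compare $(0,\mathbf 0,g)$ with $(0,\mathbf a,g)$, where
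$$\mathbf a(t)=c'h^\beta\Big\{v\,\psi\Big(\frac{t-t_0}h\Big)-\mu\,(1,0,\dots,0)^T\psi\Big(\frac{t-t_0-2h}h\Big)\Big\}.$$
Choose $\mu$ so that $\int\mathbf a^T\mathbf Z=0$. Since $\mathbf Z$ is bounded, so is $\mu$. For small $c'$ and $h$, both parameters lie in $\Theta_L$, and their targets differ by $c'h^\beta v^Tv$.

The function $J(\mathbf a^T\mathbf Z)$ is $O(h^{\beta+1})$ and is supported on an interval of length $4h$. By (A.1), the trajectories are at distance at most $Ch^{\beta+3/2}$. Take $h$ to be a small multiple of $\epsilon^{2/(2\beta+3)}$. ∎

If every $g\in\mathcal G$ has the form $g(y)=cy$, multiplying $(x,\mathbf a)$ by $\mu>0$ multiplies the trajectory by $\mu$. In that case

$$\Omega_{\mu L}(\mu\epsilon)=\mu\,\Omega_L(\epsilon).\tag{A.6}$$

In particular, (A.6) holds for the modulus $\Omega^0_L$ of the class $\mathcal G=\{0\}$. By symmetry and convexity, $\Omega_L^0(2\epsilon)=2\omega_L(\epsilon)$.

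**Lemma 5.** If $\mathcal G=\{g\}$, then $\Omega_L(\epsilon)/\Omega_L^0(\epsilon)\to1$ as $\epsilon\to0$, locally uniformly in $L>0$.

*Proof.* For a pair $\xi_0,\xi_1$, let $X_j=X_{\xi_j}$, and let $A_j=x_j+J(\mathbf a_j^T\mathbf Z)$ be the trajectory with $g$ replaced by $0$. We apply Lemma 1 with $W=X_0$, $r=C\epsilon$, and $\ell=1/|\log\epsilon|$. By (A.3), this is allowed whenever $\|F-X_0\|\le\epsilon$ and $\|F'\|_2\le C$. The approximation error is $o(\epsilon)$, and (A.2) holds with $\kappa=\epsilon|\log\epsilon|^{\beta+4}$. By Lemma 4, $\kappa$ is negligible relative to both moduli.

First let $\xi_0,\xi_1\in\Theta_L$ satisfy $\|X_1-X_0\|<\epsilon$, and take $F=X_1$. The function
$$A_1-p-A_0=X_1-X_0+J\{g(X_1)-g(X_0)\}-p$$
has norm less than $\{1+o(1)\}\epsilon$. By (A.2) and (A.6),
$$\Omega_L(\epsilon)\le\Omega^0_{L+\kappa}(\{1+o(1)\}\epsilon)+|v_1|\kappa\le\{1+o(1)\}\Omega^0_L(\epsilon).$$

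Conversely, fix $\mu\in(0,1)$, and let $\xi_0,\xi_1\in\Theta_{\mu L}$ satisfy $\|A_1-A_0\|<\mu\epsilon$. Take $F=X_0+A_1-A_0$, so that
$$F=A_1-Jg(F)+J\{g(F)-g(X_0)\}.$$
By (A.1), $\|X_{\xi_1\oplus p}-F\|=o(\epsilon)$. For small $\epsilon$, the pair $\xi_0,\xi_1\oplus p$ is therefore admissible for $\Omega_L(\epsilon)$. Hence $\mu\Omega^0_L(\epsilon)\le\Omega_L(\epsilon)+|v_1|\kappa$. Since $\mu$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 1

*Part (a).* Work on $E_n$, where $\mathcal C_n$ is nonempty by Lemma 3. The pair $(\zeta_0^*,\zeta_1^*)$ maximizes
$$\theta(\zeta_1)-\theta(\zeta_0)-\tfrac\lambda2\|U_{\zeta_1}-U_{\zeta_0}\|_n^2$$
over $\mathcal C_n\times\mathcal C_n$, and $\|D\|_n=2z$ if $\lambda>0$. Differentiate along the segments from $\zeta_0^*$ and from $\zeta_1^*$ to any $\zeta\in\mathcal C_n$. This gives
$$\theta(\zeta_0^*)-\lambda\langle D,U_{\zeta_0^*}\rangle_n\le\theta(\zeta)-\lambda\langle D,U_\zeta\rangle_n\le\theta(\zeta_1^*)-\lambda\langle D,U_{\zeta_1^*}\rangle_n.$$
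The outer terms differ by $\widehat\omega-\lambda\|D\|_n^2=2\widehat b$. Therefore

$$|\theta(\bar\zeta)+\lambda\langle D,U_\zeta-U_{\bar\zeta}\rangle_n-\theta(\zeta)|\le\widehat b\qquad\text{for all }\zeta\in\mathcal C_n.\tag{A.7}$$

In particular $\widehat b\ge0$, that is, $\widehat s\le\widehat\omega/(2z)$.

Define $b_n=\theta(\bar\zeta)+\lambda\langle D,X_\xi-U_{\bar\zeta}\rangle_n-\theta(\xi)$. Lemma 3(a), Lemma 2(iv), and (A.5) give $\|X_\xi-U_{\xi^\flat}\|_n=o(1)$. Applying (A.7) at $\xi^\flat$ yields
$$|b_n|\le\widehat b+o(1)\,\widehat s+|v_1|\kappa_n.$$

The decomposition holds with $T_n=\sum_{i>m}w_ie_i$, where
$$w_i=\frac{D(t_i)\sigma(t_i)}{2z\widehat\sigma^2(t_i)}\quad\text{if }\lambda>0,\qquad w_i=(n-m)^{-1/2}\quad\text{if }\lambda=0.$$
These weights are functions of $\mathcal D$, and $\sum w_i^2=1+o(1)$ by Lemma 2(ii). By (A.5) and Lemma 2(iv),

$$\|D'\|_2\le C,\qquad\|D\|\le\{1+o(1)\}\epsilon_n.\tag{A.8}$$

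The inequality $\|D\|_\infty^2\le\|D\|_2^2+2\|D\|_2\|D'\|_2$ now shows that $\max_i|w_i|\le Cn^{-1/4}$. The errors $e_i$, $i>m$, are iid and independent of $\mathcal D$. Lindeberg's theorem applies along every sequence of weight arrays with these bounds. The conditional normal approximation is therefore uniform.

Combining these results, on $E_n$ we have

$$\pm\{\widehat\theta-\theta(\xi)\}\le\widehat\omega/2+|v_1|\kappa_n+\widehat s\,\{\pm T_n-z+o(1)\}.\tag{A.9}$$

This proves the coverage statement.

*Part (b), lower bound.* Let the errors be normal, and let $\widetilde\theta$ have accuracy $r$. Suppose that a pair in $\Theta_L$ satisfies $\theta(\xi_1)-\theta(\xi_0)>2r$ and $\|X_{\xi_1}-X_{\xi_0}\|<\epsilon_n$. Comparing $\widetilde\theta$ with the midpoint of the two targets gives a test whose error probabilities sum to at most $2\alpha$.

Given the times, the smallest possible sum is $2\Phi(-\sqrt Q/2)$, where
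$$Q=\sum_{i\le n}(X_{\xi_1}-X_{\xi_0})^2(t_i)/\sigma^2(t_i).$$
The function $q\mapsto\Phi(-\sqrt q/2)$ is convex and strictly decreasing, and $EQ<4z^2$. By Jensen's inequality, the unconditional sum exceeds $2\alpha$, a contradiction. Thus $R_n(L)\ge\Omega_L(\epsilon_n)/2$. Lemma 4 gives the second inequality in (b).

*Part (b), upper bound.* Fix $\rho\in(0,1)$ and work on $E_n$. The point $\zeta=\zeta_0^*+\rho^2(\zeta_1^*-\zeta_0^*)$ lies in $\mathcal C_n$. Apply Lemma 3(b) to $\zeta_0^*$ and to $\zeta$. We obtain two parameters in $\Theta_{L+2\kappa_n}$ whose targets differ by at least $\rho^2\widehat\omega-2|v_1|\kappa_n$. By (A.8), their trajectories are at distance at most $\{\rho^2+o(1)\}\epsilon_n<\rho\epsilon_n$. Lemma 4 gives $\kappa_n=o\{\Omega_L(\rho\epsilon_n)\}$. Hence, for large $n$,

$$\widehat\omega\le\rho^{-3}\,\Omega_{L+2\kappa_n}(\rho\epsilon_n).\tag{A.10}$$

For $\delta>0$, (A.9) and the bound $\widehat s\le\widehat\omega/(2z)$ give

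$$\limsup_n\sup_{\xi\in\Theta_L}P_\xi\big[\pm\{\widehat\theta-\theta(\xi)\}>(1+\delta)\widehat\omega/2+|v_1|\kappa_n\big]\le\Phi\{-(1+\delta/2)z\}<\alpha.\tag{A.11}$$

Since $\rho$ and $\delta$ are arbitrary, (A.10) and (A.11) prove the upper bound.

*Part (c).* For large $n$ we have $2\kappa_n\le\sqrt{\epsilon_n}$. In view of (A.10), (A.11), and the lower bound, it suffices to show that

$$\limsup_{\epsilon\to0}\frac{\Omega_{L+\sqrt\epsilon}(\rho\epsilon)}{\Omega_L(\epsilon)}\le1\qquad\text{for every }\rho\in(0,1).\tag{A.12}$$

For linear clearance, (A.12) holds for every $L$ by (A.6). For known $g$, it then holds for every $L$ by Lemma 5.

For a general class, put $u_j=e^{-\sqrt j}$ and $F_j(L)=\log\Omega_L(u_j)$. Each $F_j$ is nondecreasing. Fix $0<L_0<L_1$. Lemma 4 and boundedness of $\theta$ give $|F_j|\le C\sqrt j$ on $[L_0,L_1+2]$. After cancellation of the common part of the two integrals,
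$$\int_{L_0}^{L_1}\{F_j(L+2\sqrt{u_j})-F_j(L)\}\,dL\le C\sqrt{j\,u_j}.$$
The right side is summable and the integrands are nonnegative. They therefore tend to zero for almost every $L>0$.

If $u_j\le\epsilon<u_{j-1}$ and $j$ is large, then $\rho\epsilon\le u_j$ and $\sqrt\epsilon\le2\sqrt{u_j}$, because $u_{j-1}/u_j\to1$. The ratio in (A.12) is then at most $\exp\{F_j(L+2\sqrt{u_j})-F_j(L)\}$. This proves (A.12) for almost every $L$. ∎

### Proof of Theorem 2

The first assertion follows from Theorem 1(c), Lemma 5, and the identity $\Omega_L^0(2\epsilon)=2\omega_L(\epsilon)$.

For $d=1$, define $h$ by $L^2h^{2\beta+3}f(t_0)/\sigma^2(t_0)=\epsilon^2$, and write
$$x+Ja_1(t)=Lh^{\beta+1}F\{(t-t_0)/h\}.$$
Then $a_1(t_0)=Lh^\beta F'(0)$. The constraints $[a_1]_\beta\le L$ and $\|x+Ja_1\|<\epsilon$ become

$$[F']_\beta\le1,\qquad\int_{-t_0/h}^{(1-t_0)/h}F^2(y)\,\frac{(f/\sigma^2)(t_0+hy)}{(f/\sigma^2)(t_0)}\,dy<1.\tag{A.13}$$

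On any unit interval, the $L_2$ norm of $F$ and $[F']_\beta$ together control $\|F\|_\infty$ and $\|F'\|_\beta$. This follows from Taylor's formula and the equivalence of norms on polynomials. In particular $K_\beta<\infty$, and a small multiple of $y\psi(y)$ shows that $K_\beta>0$.

By the same estimate, any sequence satisfying (A.13) with $h\to0$ has a subsequence that converges locally in $C^1$. Its limit is admissible for $K_\beta$. Thus $\limsup\omega_L(\epsilon)/(Lh^\beta)\le K_\beta$.

Conversely, let $F$ be admissible for $K_\beta$, and let $\mu\in(0,1)$. By dominated convergence, $\mu F$ satisfies (A.13) for small $h$. Since $F$ and $F'$ are bounded, the constraints $|x|\le L$ and $\|a_1\|_\infty\le L$ also hold for small $h$. Hence $\omega_L(\epsilon)/(Lh^\beta)\to K_\beta$. Setting $\epsilon=z/\sqrt n$ gives (9). ∎

### Proof of Theorem 3

By discarding a set of paths of arbitrarily small probability, we may assume a fixed bound on $\max_l\|Z_l\|_\infty$. The definition of $R_n(L)$ permits us to use $\widehat{\mathbf Z}=\mathbf Z$. With this choice, all the preceding estimates are uniform over paths obeying that bound. Thus, for large $n$,
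$$\tfrac12\Omega_L(\epsilon_n)\le R_n(L)\le\Omega_{L+1}(\epsilon_n).$$

It remains to show, for each $L$, that $\Omega_L(\epsilon)$ has the exact order $\epsilon^{2/\Lambda}$ in probability. We prove the upper bound for $\mathcal G_\gamma$. When $\nu=\beta$, our lower bound uses only $g=0$. This also covers known $g$, by Lemma 5. It covers the linear class as well, since that class contains a one-point class and is contained in a class $\mathcal G_\gamma$ with $\gamma\ge\beta$.

Put
$$\tau=\epsilon^{2/\Lambda},\qquad h=\tau^{1/\beta},\qquad b=\tau^{1/(\nu-H)}.$$
For small $\epsilon$,

$$b\le h,\qquad\tau h^{1/2}b^{H+1}=\epsilon.\tag{A.14}$$

*Step 1: A local expansion.* We use iterated integrals, following Chen (1957) and Fliess (1981). Fix a starting time $t$. Let $V_1\equiv1$, and let $V_l(u)=Z_l(t+u)-Z_l(t)$ for $l\ge2$. For words $w$ in the letters $1,\dots,d$, define $S^\emptyset=1$ and $S^{wl}=J(S^wV_l)$. By integration by parts and induction, $S^wS^{w'}$ is a sum of iterated integrals with words of length $|w|+|w'|$. Powers of $u$ are multiples of the integrals $S^{1\cdots1}$.

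Let $\bar{\mathbf a}(u)$ be the Taylor polynomial of $\mathbf a(t+u)$ of degree $\lceil\beta\rceil-1$. Let $\bar g$ be that of $g$ at $X(t)$, of degree $\lceil\gamma\rceil-1$. Define $y_0=X(t)$ and
$$y_{i+1}(u)=X(t)+\int_0^u\{\bar{\mathbf a}(s)^T\mathbf Z(t+s)-\bar g(y_i(s))\}\,ds.$$
By induction, $|y_i(u)-X(t)|\le C_iu$. Hence
$$|g(X(t+u))-\bar g(y_i(u))|\le G|X(t+u)-y_i(u)|+C_iu^\gamma.$$
A second induction gives $|X(t+u)-y_i(u)|\le C_i(u^{i+1}+u^{\nu+1})$. Taking $i=\lceil\nu\rceil$, we obtain

$$X(t+u)=\sum_{|w|\le N}c_wS^w(u)+O(u^{\nu+1}),\qquad c_k=a_k(t),\tag{A.15}$$

uniformly over $\Theta_L$, where $N$ depends only on $\beta$ and $\gamma$. To verify the value of $c_k$, note that the term containing $\bar g$ produces only words ending in $1$. The one-letter word $k$ arises only from $J(\bar a_kV_k)$.

*Step 2: Nondegeneracy.* Let $b^{H+3/2}\chi(t,b)$ be the distance in $L_2[0,b]$ from $S^k$ to the span of $\{S^w:|w|\le N,\ w\ne k\}$. Rescaling time multiplies each iterated integral by a constant. By self-similarity and stationarity of increments, $\chi(t,b)$ therefore has the law of $\chi(0,1)$.

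We claim that $\chi(0,1)>0$ almost surely. The argument is a simple form of the true roughness property of Friz and Shekhar (2013). If $\chi(0,1)=0$, there is an identity $\sum_wc_wS^w\equiv0$ with $c_k=1$. Differentiating gives $\sum_l\{c_l+O(u)\}V_l(u)=0$. Letting $u\to0$ shows that $c_1=0$, and then

$$\sum_{l\ge2}c_lB_l(u)=O(u)\qquad\text{as }u\to0.\tag{A.16}$$

Consider the square matrix $M(u)=\{B_l(ju)\}$, with $1\le j\le d-1$ and $2\le l\le d$. It has the law of $M(1)\operatorname{diag}(u^{H_l})$. The entries of $M(1)$ have a joint density, so $M(1)$ is almost surely invertible. Since all $H_l<1$, the least singular value of $M(u)/u$ tends to infinity in probability, and hence almost surely along a sequence. This excludes (A.16) simultaneously for all nonzero $(c_2,\dots,c_d)$, and proves the claim.

*Step 3: Upper bound.* Let $A=\{t\in[t_0,t_0+h]:\chi(t,b)\ge c\}$. By Fubini's theorem and Markov's inequality,
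$$P(|A|<h/2)\le2P\{\chi(0,1)<c\}.$$
This is arbitrarily small for small $c$. Suppose that $|A|\ge h/2$.

Take any pair admissible for $\Omega_L(\epsilon)$. Let $\Delta X$ and $\Delta a_k$ be the differences of their trajectories and of their $k$th coefficients. By (A.15), for $t\in A$,
$$c\,b^{H+3/2}|\Delta a_k(t)|\le\|\Delta X\|_{L_2[t,t+b]}+Cb^{\nu+3/2}.$$
Square this inequality and integrate over $A$. Using (A.14), we get
$$\|\Delta a_k\|_{L_2(A)}\le C(b^{-H-1}\epsilon+h^{1/2}b^{\nu-H})\le Ch^{1/2}\tau.$$
The Taylor polynomial $P$ of $\Delta a_k$ at $t_0$ has error $O(h^\beta)=O(\tau)$ on $[t_0,t_0+h]$, so it satisfies the same bound. By Chebyshev's inequality, $|P|\le C\tau$ on a subset of $A$ of measure at least $h/4$.

The Remez inequality (see Borwein and Erdélyi 1995, sec. 5.1) implies that a polynomial of degree $j$ satisfies $\sup_I|P|\le(4|I|/|E|)^j\sup_E|P|$ for every subset $E$ of positive measure of an interval $I$. Hence $|\Delta a_k(t_0)|=|P(t_0)|\le C\tau$, and so $\Omega_L(\epsilon)\le C\tau$.

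*Step 4: A smooth approximation of the covariate.* Let $I=[t_0-h,t_0+h]$ and $\psi_h(t)=\psi\{(t-t_0)/h\}$. We construct, with arbitrarily high probability, a function $\phi$ supported in $I$ such that

$$\|\phi\|_\nu\le C/\tau,\qquad\|J(\psi_hZ_k-\phi)\|_2\le Ch^{1/2}b^{H+1}.\tag{A.17}$$

Take an orthonormal wavelet basis whose scaling function and wavelet have compact support and $\lceil\nu\rceil$ continuous derivatives (Daubechies 1988). Let $j_0=\lceil\log_2(1/h)\rceil$ and $j_1=\lceil\log_2(1/b)\rceil$. For small $h$, all basis functions of level at least $j_0$ that meet $I$ are supported in $(0,1)$. In $L_2(I)$ we can write
$$Z_k=P_*+\sum_{j\ge j_0}\sum_ic_{ji}w_{ji},$$
where $P_*$ is the scaling part at level $j_0$, and level $j$ has $O(2^jh)$ terms. The wavelets $w_{ji}$ integrate to zero. Hence all the variables $2^{j(H+1/2)}c_{ji}$ have the same centered normal law.

Retain a term if $j\le j_1$ and $|2^{j(H+1/2)}c_{ji}|\le2^{(j_1-j)(\nu-H)/2}$. Let $P_j$ be the sum of the retained terms at level $j$, and let $Q_j$ be the sum of the others. The supports at each level have bounded overlap, and $2^j\ge1/h$. Leibniz's rule therefore gives
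$$\|\psi_hP_*\|_\nu\le Ch^{-\nu}\le C/\tau,\qquad\sum_{j\le j_1}\|\psi_hP_j\|_\nu\le C\sum_{j\le j_1}2^{(j+j_1)(\nu-H)/2}\le C/\tau.$$

The normal tail bound gives $E\|Q_j\|_2^2\le Ch\,2^{-2jH}\pi_j$, where $\pi_j=1$ for $j>j_1$ and $\pi_j=\exp\{-c2^{(j_1-j)(\nu-H)}\}$ for $j\le j_1$. The primitives $Jw_{ji}$ also have bounded overlap, so $\|JQ_j\|_2\le C2^{-j}\|Q_j\|_2$. For $Q=\sum_jQ_j$, it follows that
$$E\|JQ\|_2\le Ch^{1/2}\sum_{j\ge j_0}2^{-j(H+1)}\pi_j^{1/2}\le Ch^{1/2}b^{H+1}.$$
By Markov's inequality, $\|JQ\|_2\le Ch^{1/2}b^{H+1}$ with arbitrarily high probability if $C$ is large. On this event, $\|\psi_h'JQ\|_1\le Cb^{H+1}$. Thus $\mu=\int\psi_hQ=-\int\psi_h'JQ$ is $O(b^{H+1})$. Define
$$\phi=\psi_h\Big(P_*+\sum_jP_j\Big)+\mu\,\psi_h\Big/\!\int\psi_h.$$
The last term has $\|\cdot\|_\nu$ norm at most $Cb^{H+1}h^{-1-\nu}\le C/\tau$. The function $J(\psi_hZ_k-\phi)$ vanishes outside $I$. On $I$, integration by parts shows that it differs from $\psi_hJQ$ by $O(b^{H+1})$. This proves (A.17).

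*Step 5: Lower bound.* In the following pairs, all components not mentioned are zero, and $c>0$ is a small constant.

If $\nu=\beta$, let $\xi_0=0$. Let $\xi_1$ have $a_k=c\tau\psi_h$ and $a_1=-c\tau\phi$. The trajectories differ by $c\tau J(\psi_hZ_k-\phi)$.

If $\nu=\gamma<\beta$, let $\xi_0$ have $a_1\equiv L$, so that $X_{\xi_0}(t)=Lt$. Let $\xi_1$ have $a_1\equiv L$, $a_k=c\tau\psi_h$, and $g(y)=c\tau\phi(y/L)$, with $\phi$ extended by zero. Then
$$X_{\xi_1}-X_{\xi_0}=c\tau J(\psi_hZ_k-\phi)-J\{g(X_{\xi_1})-g(X_{\xi_0})\}.$$

In both cases, (A.17) shows that $\xi_1\in\Theta_L$ for small $c$. By (A.1), (A.14), and (A.17), the trajectories are at distance at most $Cc\,\epsilon<\epsilon$. The targets differ by $c\tau$. Hence $\Omega_L(\epsilon)\ge c\tau$. ∎

### Proofs of Remarks 1 and 2

On $E_n$, the parameters $\zeta^\sharp$ of Lemma 3(b) lie in $\Theta_{L+2\kappa_n}$, and their trajectories are within $O(r_n^{1/2})$ of $X_\xi$ in $L_2$. By compactness and (A.1), all their limit points lie in $\Theta_L$ and have the trajectory $X_\xi$. Under the assumption of Remark 1, it follows that $\sup_{\zeta\in\mathcal C_n}|\theta(\zeta)-\theta(\xi)|\to0$. Thus $\widehat\omega\to0$, and (A.9) gives consistency.

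For Remark 2, note that $\xi^\flat\in\Theta_{L'+\kappa_n}$. Fix $K>0$, and let $(x,\mathbf a)$ be admissible for $\omega_{L-L'}(K/\sqrt n)$. By Lemmas 2 and 3(a), for large $n$ the point $\zeta=\xi^\flat+(x,\mathbf a,0)$ lies in $\mathcal C_n$ and satisfies $\|U_\zeta-U_{\xi^\flat}\|_n\le2K$. Applying (A.7) at $\zeta$ and at $\xi^\flat$ gives
$$\omega_{L-L'}(K/\sqrt n)\le\widehat\omega+2K\widehat s.$$
In either setting of Remark 2, the left side is at least $cK^{c'}R_n(L)$ with $c,c'>0$ independent of $K$, whereas $\widehat\omega\le CR_n(L)$ by (A.10). Both bounds hold with arbitrarily high probability for large $n$. A large fixed $K$ gives the required lower bound on $\widehat s$. The upper bound is $\widehat s\le\widehat\omega/(2z)$. ∎
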